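# The computational limits of learning quantum dynamics incoherently

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum process is learned incoherently when the system that implements it and the computer that models it exchange only classical data. If only samples are counted, this restriction costs little: polynomially many deep measurements determine any polynomial-size unitary, and adaptive single-qubit measurements certify any pure state. Here we prove, assuming quantum-secure one-way functions, that the coherent setting cannot in general be emulated in polynomial time. Our main result concerns a publicly known $n$-qubit circuit with one unknown angle, which a Loschmidt echo reveals directly. Suppose a polynomial-time quantum learner probes it using product inputs, ancilla-free measurement circuits with light cones of at most $\frac15\log_2 n$ qubits, and adaptive single-qubit measurements. Then its data are statistically independent of the angle, up to negligible error. The light-cone size is optimal up to a constant factor. In particular, single-qubit measurements cannot certify every efficiently preparable state in polynomial time, even when the preparation circuit is given. We also treat arbitrary inputs and measurements, with one call per experiment and no quantum memory between experiments. There we construct unitaries that are learned coherently in polynomial time, but that no polynomial-time incoherent learner approximates with non-negligible fidelity.

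## I. Introduction

A quantum computer can learn an unknown process by trying to undo it. A state passes through the target unitary $U$ and then through the inverse of a trial circuit $V(\theta)$, and the parameters are adjusted until the state returns [2]. When the target and the model live on different platforms, this *coherent* strategy needs a transducer to carry quantum states between them. In the *incoherent* setting, the target's outputs are measured where they are produced and only classical data reach the model.

Jerbi et al. [1] asked whether the second setting can emulate the first. Using Clifford shadows [3], they showed that polynomially many deep measurements suffice to learn any polynomial-size unitary. They concluded that transducers are not strictly necessary, while suspecting that their algorithm is computationally inefficient. For shallow measurements they gave an algorithm for low-entangling unitaries, and a lower bound based on a pair of GHZ-like unitaries in hidden local frames. As they note, that pair is easy to distinguish once the frames are known.

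Single-qubit measurements have since proved to be unexpectedly strong. They certify almost all states [5, 6]. With feed-forward, Gupta, He and O'Donnell showed that they certify *every* pure state from $O(n)$ copies [7]. An older theorem of Walgate et al. [4] says that they distinguish any two orthogonal pure states from one copy. Hence no counting of samples can show that such measurements fail to compare a target with a known model. However, the protocol of Ref. [7] chooses its bases using an oracle for measurement probabilities of the model state. A transducer needs only the model's circuit. This leaves open whether a quantum computer that holds the circuit can replace the transducer by classical communication.

We show that it cannot, if quantum-secure one-way functions exist. We begin with deep measurements, where we separate coherent from incoherent learning in polynomial time. Our main result concerns shallow measurements and is stronger in kind. It holds for a public circuit with a single unknown angle, and it places no limit on post-processing. Measurements that are informative about the angle exist, but no efficient algorithm can find them.

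Known hardness results have a different form. Learning general polynomial-size circuits is cryptographically hard even for coherent learners [8], so this does not separate the two settings. The exponential advantages of quantum memory in Refs. [9, 10] concern highly mixed states, channels, or unitaries without short descriptions. Data hiding [11] uses mixed states. Closer to our work, Ref. [12] proves hardness of estimating nonlinear properties of ensembles with a known preparation circuit, and Ref. [13] proves hardness of estimating a phase from one prescribed readout of a public circuit. Our main theorem covers every efficiently chosen shallow readout. Its closest ancestor is the lower bound of Ref. [7] for measurements without feed-forward, which uses a superposition of random product states.

## II. Background

As in Ref. [1], we measure the distance between $n$-qubit unitaries by the Hilbert–Schmidt cost

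$$C_{\rm HST}(U,V)=1-4^{-n}\,|\mathrm{Tr}(U^\dagger V)|^2 .$$

A unitary is *efficiently representable* if it has a circuit of polynomial size. The circuit may use internal work qubits that start and end in $|0\rangle$. These are not available to the experimenter.

An incoherent experiment, or *shot*, prepares an input, calls $U$ once and measures. The learner that designs the shots is a quantum computer. We consider two regimes.

* **Deep measurements.** Inputs and measurements are arbitrary efficient operations and may use ancillas. Only classical data pass from one shot to the next.
* **Shallow measurements.** The input is a product state. The output passes through a circuit without ancillas whose light cones contain at most $w$ qubits. The qubits are then measured one at a time, and each choice of qubit and measurement may depend on all earlier outcomes.

The case $w=1$ is the model of adaptive single-qubit measurements. Taking $w=\Theta(\log n)$ includes one-dimensional circuits of logarithmic depth and all-to-all circuits of depth $\log_2\log_2n-O(1)$. Ancillas are excluded in the shallow regime because, together with feed-forward, they would provide universal measurement-based computation.

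A quantity is *negligible* if it decays faster than every inverse polynomial. Our only assumption is that one-way functions secure against polynomial-size quantum circuits exist.

## III. Results

### A. Deep measurements

The sample efficiency established in Ref. [1] does not extend to running time, even on classes that are easy to learn coherently.

**Theorem 1** (Limit of efficient incoherent learning with deep measurements (informal)). *Assume quantum-secure one-way functions. There is a class of efficiently representable unitaries that a coherent learner learns to operator-norm error $\epsilon$ with $O(1/\epsilon)$ calls and polynomial time, for every inverse-polynomial $\epsilon$. On a random member of this class, every polynomial-time incoherent learner has expected cost $C_{\rm HST}\ge1-\mathrm{negl}(n)$.*

The target contains pseudorandom phases together with a hint that reveals their key. The hint responds only to a state that the target itself produces, so reading it requires passing a quantum state from one call to another. The hint has a key of its own, which is revealed by a weaker hint, and so on. The proof is in Appendix B. Hiding a key behind a problem that only the stronger learner can solve follows Servedio and Gortler [14], and the marked-state argument follows Aaronson and Kuperberg [15].

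### B. Shallow measurements

For shallow measurements we need no secret key. Consider the one-parameter ansatz

$$V(\theta)=|0\rangle\langle0|\otimes A+e^{i\theta}|1\rangle\langle1|\otimes B,\tag{1}$$

where the circuits $A$ and $B$ are public and the target is $U=V(\theta^*)$. Coherent training is trivial. The echo $V(\theta)^\dagger U$ is a rotation of the first qubit, and $C_{\rm HST}=\sin^2((\theta-\theta^*)/2)$.

**Theorem 2** (Limit of efficient incoherent learning with shallow measurements (informal)). *Assume quantum-secure one-way functions. There are efficiently representable $A$ and $B$ with the following property. For every polynomial-time quantum learner that knows $A$ and $B$ and uses product inputs and shallow measurements with $w\le\frac15\log_2n$, the final state of the learner is independent of $\theta^*$ up to negligible trace distance.*

The formal statement is Theorem C.1. It applies even if the learner measures only $\Theta(n/w)$ qubits of each output in this way and then receives all the others through a perfect transducer. For constant $w$, an exponentially secure pseudorandom generator raises the time lower bound to $2^{\Omega(n)}$.

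The unitaries $V(0)$ and $V(\pi)$ are orthogonal in the Hilbert–Schmidt inner product. For $\theta^*$ uniform in $\{0,\pi\}$, any hypothesis computed from the data therefore has expected cost at least $\frac12-\mathrm{negl}(n)$. The learner also cannot tell whether the cost of $V(0)$ is $0$ or $1$. Applying both unitaries to $|+\rangle|0\cdots0\rangle$ gives the following consequence for states.

**Corollary 3** (No efficient certification with single-qubit measurements). *Assume quantum-secure one-way functions. There are orthogonal pure states $\psi_+,\psi_-$ with polynomial-size circuits such that no polynomial-time quantum algorithm, given both circuits, distinguishes them with non-negligible advantage by adaptive single-qubit measurements on polynomially many copies.*

Thus the oracle in Ref. [7] cannot be replaced by a circuit description, and the theorem of Ref. [4] has no polynomial-time version.

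The idea of the proof is as follows. The angle is visible only if the measurement record does not reveal whether $A$ or $B$ acted. On any product input, $A$ gives a state that looks essentially maximally mixed on small sets of qubits. The circuit $B$ gives a superposition of at most $2^{4k}$ pseudorandom product states, where $k$ is the seed length of a generator. An unbounded learner could choose each basis so that the next outcome is unbiased in both branches. An efficient learner cannot, since it cannot predict the direction of the next qubit. Its outcomes therefore correlate with one of the product states. After many more than $k$ measurements, such a correlation is essentially impossible under $A$. The record then identifies the branch and the angle is lost, although the learner cannot efficiently read the branch from the record.

The main obstacle is to create this superposition unitarily, from every product input, with no register in which the seed can be read by a few measurements. We split the qubits into two blocks, and let a Pauli syndrome of each block seed the rotations of the other, as in a Feistel network.

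## IV. Discussion

Under a standard cryptographic assumption, the answer to the emulation question of Ref. [1] depends on whether one counts samples or time. For a platform limited to product inputs and shallow measurements, a transducer can be necessary even to fit one angle of a known circuit.

The restrictions in Theorem 2 are needed. With unbounded time to choose the bases, one shot distinguishes $V(0)$ from $V(\pi)$ [4]. With the deep input $V(0)^\dagger|+\rangle|0\cdots0\rangle$, a measurement of the first qubit does so. Finally, random one-dimensional circuits of depth $O(\log n)$ yield classical shadows that estimate fidelities [16]. Such circuits are chosen efficiently, so statistical hiding fails once $w$ is a sufficiently large multiple of $\log n$.

At larger depths any obstruction must lie in the post-processing. Theorem 1 gives a separation there, but its coherent learner is not variational. We have not shown that evaluating the training cost of a known circuit from Clifford shadows is hard, and this remains open. It would also be useful to find physically natural dynamics that hide a parameter as Eq. (1) does.

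## References

[1] S. Jerbi, J. Gibbs, M. S. Rudolph, M. C. Caro, P. J. Coles, H.-Y. Huang and Z. Holmes, arXiv:2303.12834.

[2] S. Khatri et al., Quantum **3**, 140 (2019).

[3] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[4] J. Walgate, A. J. Short, L. Hardy and V. Vedral, Phys. Rev. Lett. **85**, 4972 (2000).

[5] H.-Y. Huang, J. Preskill and M. Soleimanifar, FOCS 2024.

[6] A. Coladangelo, J. Li, J. Slote and E. Wu, arXiv:2602.11616.

[7] M. Gupta, W. He and R. O'Donnell, arXiv:2506.11355.

[8] H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang and M. C. Caro, arXiv:2310.19882.

[9] D. Aharonov, J. Cotler and X.-L. Qi, Nat. Commun. **13**, 887 (2022).

[10] S. Chen, J. Cotler, H.-Y. Huang and J. Li, FOCS 2021.

[11] D. P. DiVincenzo, D. W. Leung and B. M. Terhal, arXiv:quant-ph/0103098.

[12] Z. Du, S. Cheng, Q. Zhao, X. Ma and X. Yuan, arXiv:2606.27756.

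[13] Z.-S. Li, E. He and Y. Yang, arXiv:2612.22786.

[14] R. A. Servedio and S. J. Gortler, SIAM J. Comput. **33**, 1067 (2004).

[15] S. Aaronson and G. Kuperberg, Theory Comput. **3**, 129 (2007).

[16] T. Schuster, J. Haferkamp and H.-Y. Huang, arXiv:2407.07754.

[17] J. Håstad, R. Impagliazzo, L. A. Levin and M. Luby, SIAM J. Comput. **28**, 1364 (1999).

[18] M. Zhandry, *How to construct quantum random functions*, FOCS 2012.

---

# Supplementary Material

## Appendix A: Preliminaries

Learners are quantum circuits and may be non-uniform. A learner of size $L$ performs at most $L$ shots and writes at most $L$ classical bits. It specifies states, gates and measurements by finite strings. Our reductions simulate these to exponential precision, and we omit the resulting exponentially small errors. A *product unitary* is a tensor product of single-qubit unitaries.

We use two standard consequences of one-way functions secure against polynomial-size quantum circuits [17, 18].

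1. **Pseudorandom generators.** For any polynomial output length there is an efficiently computable $G$ on $k$-bit seeds such that $\epsilon_G(L)$ is negligible for every polynomial $L$. Here $\epsilon_G(L)$ is the largest advantage of a quantum circuit of size $L$ in distinguishing $G(x)$, for uniform $x$, from a uniform string.
2. **Pseudorandom functions.** There is an efficiently computable family $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$, with $\kappa\in\{0,1\}^\lambda$, that polynomial-size circuits making superposition queries distinguish from a uniformly random function only with negligible advantage.

## Appendix B: Deep measurements fail in polynomial time

In this appendix, each shot prepares a state of the $n$ qubits and any ancillas that depends only on the classical record so far. It then calls $U$ once and performs a measurement. The learner finally outputs a description of a circuit $\hat U$.

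**Theorem B.1.** *Assume quantum-secure one-way functions. There are efficiently representable unitaries $U_\kappa$ on $n=3\lambda^2+\lambda$ qubits, indexed by $\kappa\in\{0,1\}^{\lambda(\lambda+1)}$, such that:*

*(a) For every $\kappa$ and $\epsilon\in[2^{4-\lambda},1]$, a coherent learner outputs $\hat U$ with $\|\hat U-U_\kappa\|_\infty\le\epsilon$, using $O(1/\epsilon)$ calls and $\mathrm{poly}(n)/\epsilon$ gates.*

*(b) For uniform $\kappa$, every polynomial-size incoherent learner has $\mathbb E\,C_{\rm HST}(U_\kappa,\hat U)\ge1-\mathrm{negl}(n)$.*

For $f:\{0,1\}^\lambda\to\{0,1\}$, write $|\phi_f\rangle=2^{-\lambda/2}\sum_x(-1)^{f(x)}|x\rangle$ and $N_f=\sum_xf(x)|x\rangle\langle x|$.

**Lemma B.1.** *Let $\{\sigma_y\}$ be at most $2^L$ positive semidefinite matrices of trace at most one. For uniformly random $f$,*

$$\mathbb E\max_y\langle\phi_f|\sigma_y|\phi_f\rangle\le4(L+1)2^{-\lambda}.$$

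*Proof.* Put $z_x=(-1)^{f(x)}$. Then $2^\lambda\langle\phi_f|\sigma_y|\phi_f\rangle=z^T(\mathrm{Re}\,\sigma_y)z$ is a convex combination of terms $(u\cdot z)^2$ with $u$ real and $\|u\|\le1$. With $\gamma$ a standard Gaussian,

$$\mathbb E\,e^{(u\cdot z)^2/4}=\mathbb E\,e^{\gamma(u\cdot z)/\sqrt2}\le\mathbb E\,e^{\gamma^2/4}=\sqrt2 .$$

By convexity and Jensen's inequality, $\mathbb E\max_yz^T(\mathrm{Re}\,\sigma_y)z\le4\ln(2^L\sqrt2)$. ∎

*Proof of Theorem B.1.* Write $\kappa=(\kappa_0,\dots,\kappa_\lambda)$ and $f_j=f_{\kappa_j}$, and let $g_j(y)=\kappa_{j-1}\cdot y\bmod2$. Let $U_\kappa$ be the tensor product, on separate registers, of

$$D_j=\exp\!\big(i\pi2^{-j}N_{f_j}\big)\quad(0\le j\le\lambda),$$

$$H_j=\exp\!\big(i\pi2^{-j}N_{g_j}\otimes|\phi_{f_j}\rangle\langle\phi_{f_j}|\big)\quad(1\le j\le\lambda).$$

Both factors can be implemented efficiently given $\kappa_{j-1}$ and oracle access to $f_j$.

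*(a)* Applying $D_j^{2^j}$ to $|+\rangle^{\otimes\lambda}$ prepares $|\phi_{f_j}\rangle$. Applying $H_j^{2^j}$ to $|+\rangle^{\otimes\lambda}|\phi_{f_j}\rangle$ and measuring the first register in the $X$ basis gives $\kappa_{j-1}$. Let $j_0=\lceil\log_2(2\pi/\epsilon)\rceil\le\lambda-1$. Doing this for $j=1,\dots,j_0+1$ takes $O(1/\epsilon)$ calls and determines all factors with $j\le j_0$. Omitting the other factors causes an error of at most $2\pi\sum_{j>j_0}2^{-j}\le\epsilon$.

*(b)* After running the learner, prepare the Choi state of $\hat U$. Test whether its part on the register of $D_0$ is the Choi state of $D_0$. This efficient test accepts with probability at least $1-C_{\rm HST}(U_\kappa,\hat U)$.

In hybrid $j$, replace $H_i$ by the identity for all $i>j$. Hybrid $\lambda$ is the real experiment. For $j\ge1$, hybrids $j$ and $j-1$ use $\kappa_j$ only through queries to $f_j$. In both we may therefore replace $f_j$ by a uniformly random $f$, with negligible change in the acceptance probability.

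Let $\sigma_y$ be the reduced input state, given the record $y$, on the register where $H_j$ tests for $\phi_f$. These states are fixed by the learner. Removing $H_j$ changes the output of one shot by at most $2\max_y\langle\phi_f|\sigma_y|\phi_f\rangle^{1/2}$ in trace distance. By Lemma B.1, the total change over all shots is at most $4L\sqrt{(L+1)2^{-\lambda}}$ on average, which is negligible.

In hybrid $0$ we may likewise replace $f_0$ by a random $f$. The Choi state of $D_0$ is then the image of $|\phi_f\rangle$ under the isometry $|x\rangle\mapsto|x,x\rangle$. There are at most $2^L$ possible outputs $\hat U$, so Lemma B.1 bounds the acceptance probability by $4(L+1)2^{-\lambda}$. ∎

## Appendix C: Shallow measurements fail on a known circuit

### 1. Statement

Let $n=2m+1$ be sufficiently large, with $m$ even, and let $1\le w\le\frac15\log_2n$. We fix a small absolute constant $\eta_0>0$ and then a much smaller one $\eta>0$. Set

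$$K=\lfloor\eta n/w\rfloor,\qquad F=\lfloor K/w^2\rfloor,\qquad b=17^w,\qquad k=\lfloor F/(200b)\rfloor .$$

Then $k\ge n^{1/6}$, and $k=\Theta(n)$ for constant $w$.

**Definition C.1** ($w$-shallow learner). Each shot proceeds as follows.

1. The learner outputs classical descriptions of an $n$-qubit product state and of a unitary circuit $C$ on the same $n$ qubits. The backward light cone of each output of $C$ contains at most $w$ qubits, and each qubit lies in at most $w$ of these cones.
2. The product state is prepared, and the target and then $C$ are applied.
3. The following is repeated $K$ times. The learner names an unmeasured qubit and a single-qubit POVM and receives the outcome. That qubit is discarded.
4. The remaining $n-K$ qubits are handed to the learner.

The learner may keep quantum memory throughout. Learners that measure all $n$ qubits one at a time are a special case.

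**Theorem C.1.** *Let $G:\{0,1\}^k\to\{0,1\}^{5m}$ have a circuit of size $\mathrm{poly}(n)$. A randomized polynomial-time algorithm outputs circuits for $2m$-qubit unitaries $A,B$ such that the following holds with probability $1-O(1/n)$. For every $w$-shallow learner of size $L$, which may depend on $A$ and $B$, and all $\theta,\theta'$, the learner's final states with targets $V(\theta)$ and $V(\theta')$ have trace distance at most*

$$O(L\sqrt n)\left(\epsilon_G\big(\mathrm{poly}(n,L)\big)^{1/4}+2^{-k}\right).$$

For a pseudorandom generator and polynomial $L$ this is negligible, which gives Theorem 2 and Corollary 3. If $w$ is constant and $\epsilon_G(2^{ck})\le2^{-ck}$ for some $c>0$, a constant distance requires $L=2^{\Omega(n)}$.

### 2. The circuits

The $n$ qubits form a control qubit and two blocks of $m$ qubits. Let $J$ be a single-qubit Clifford gate that cycles $X\to Y\to Z\to X$. We draw the following public data independently.

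* Uniformly random Pauli strings $R_1,\dots,R_\ell$ on $2m$ qubits, where $\ell=\lfloor\eta_0n\rfloor$. Put $R(s)=R_1^{s_1}\cdots R_\ell^{s_\ell}$.
* Pauli strings $P_1,\dots,P_k$ on $m$ qubits, each a uniformly random string on $m/2$ qubits written twice. They commute. Put $P(s)=\prod_jP_j^{s_j}$. The syndrome projectors $\Pi_x=2^{-k}\sum_s(-1)^{s\cdot x}P(s)$ are orthogonal and sum to the identity.
* A uniformly random $M\in\mathbb F_2^{4m\times5m}$ and $d\in\mathbb F_2^{4m}$. For $g\in\mathbb F_2^{5m}$, split $Mg+d$ into $m$ groups of four bits. Read each group as a gate $\sigma J^e$ with $\sigma\in\{I,X,Y,Z\}$ and $e\in\{0,1,2,3\}$. Let $W(g)$ be the tensor product of these gates.
* An efficiently computable four-wise independent function $h:\{0,1\}^k\to\{\pm1\}$.

Define

$$A=\prod_{j=1}^\ell\frac{I+iR_j}{\sqrt2}=2^{-\ell/2}\sum_si^{|s|}R(s),$$

$$B=\Big(\sum_xh(x)\,\Pi_x\otimes W(G(x))\Big)\Big(\sum_xh(x)\,W(G(x))\otimes\Pi_x\Big).$$

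Each factor of $B$ is unitary. To implement it, compute the syndrome $x$ of one block into work qubits, apply $h(x)W(G(x))$ to the other block, and uncompute. Hence $V(\theta)$ is efficiently representable.

For $g$ in the image of $G$ and $s\in\{0,1\}^k$, let

$$c(g,s)=2^{-k}\sum_{x:\,G(x)=g}h(x)(-1)^{s\cdot x},\qquad\nu(g,s)=2^{-2k}|G^{-1}(g)| .$$

Note that $\nu$ is the law of $(G(x),s)$ for uniform $x$ and $s$. Expanding the projectors gives

$$B=\sum_\omega c_\omega Q_\omega,\qquad Q_\omega=P(t)W(g)\otimes W(g')P(s),\tag{C1}$$

where $\omega=(g,s,g',t)$ takes at most $2^{4k}$ values and $c_\omega=c(g,s)c(g',t)$. We also put $\nu_\omega=\nu(g,s)\nu(g',t)$. Every $Q_\omega$ is a product unitary.

### 3. Superpositions behave as mixtures on small sets

Three product unitaries are *split* at a qubit if their factors there equal $\sigma_1D,\sigma_2D,\sigma_3D$ up to phases, for distinct Paulis $\sigma_1,\sigma_2,\sigma_3\in\{I,X,Y,Z\}$ and a common unitary $D$. An indexed family of product unitaries is *spread* if it has at most $2^{\eta_0n}$ members and, among any five members, some three are split at $m/200$ or more qubits.

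**Lemma C.1.** *Let $\{Q_\iota\}$ be spread, let $a$ be a product state, and let $S$ be a set of at most $m/400$ qubits. The restrictions of the states $Q_\iota a$ to the complement of $S$ have a Gram matrix of operator norm at most $5$.*

*Proof.* Fix one restricted state $u$. Suppose that five restricted states have overlap with $u$ of modulus greater than $(2/3)^{m/800}$. Three of them are split at $m/400$ or more qubits outside $S$.

For single-qubit states $u_i,v_i$ we have $\sum_\sigma|\langle u_i|\sigma|v_i\rangle|^2=2$, where the sum runs over the four Paulis. At each split qubit the three squared overlaps thus sum to at most $2$, and their product is at most $(2/3)^3$. The product of the three full squared overlaps is then at most $(2/3)^{3m/400}$, a contradiction.

So every row of the Gram matrix has absolute sum at most $4+2^{\eta_0n}(2/3)^{m/800}\le5$. ∎

**Lemma C.2.** *With probability $1-O(1/n)$, the public data satisfy all of the following.*

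*(i) $M$ has full row rank.*

*(ii) $\sum_\omega c_\omega^4/\nu_\omega\le n^2$.*

*(iii) The families $\{R(s)\}$, $\{P(t)W(g)\}$ and $\{W(g)P(t)\}$, with $g$ in the image of $G$, are spread.*

*(iv) Every non-identity Pauli string of weight at most $\eta n$ anticommutes with some $R_j$.*

*Proof.* Item (i) fails with probability at most $2^{-m}$.

For (ii), four-wise independence gives $\mathbb E\,c(g,s)^4\le3\nu(g,s)^2$. By Markov's inequality, $\sum_{g,s}c(g,s)^4/\nu(g,s)\le n$ except with probability $3/n$. The sum in (ii) is the square of this one.

For (iii), recall that three distinct binary vectors are affinely independent. Among five distinct pairs $(g,t)$, either three share the same $g$ or three have distinct values of $g$. Fix such a triple and one of the first $m/2$ qubits of the block.

* If the $g$ agree, the values of $t$ are distinct. The two differences between the three local Paulis are independent and uniform, so the triple is split with probability $3/8$.
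* If the $g$ are distinct, the three local gates of $W$ are independent and uniform. Their exponents $e$ agree with probability $1/16$, so the triple is split with probability at least $3/128$.

Both statements hold for either order of $P$ and $W$, because Clifford gates permute the Paulis. The events at the $m/2$ qubits are independent. By a Chernoff bound, the triple is split at $m/200$ or more qubits except with probability $e^{-\Omega(m)}$. The first case also applies to any three members of $\{R(s)\}$. A union bound over at most $3\cdot2^{3\eta_0n}$ triples proves (iii) for small $\eta_0$.

Item (iv) fails with probability at most $2^{-\ell}\sum_{j\le\eta n}\binom nj3^j$, which is $2^{-\Omega(n)}$ for small $\eta$. ∎

From now on we fix public data with these properties. For a product state $a$ of the two blocks, write

$$\Psi_0=|0\rangle\otimes Aa,\qquad\Psi_1=|1\rangle\otimes Ba,\qquad v_\omega=|1\rangle\otimes Q_\omega a .$$

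**Lemma C.3.** *For every product state $a$ and every projector $E$ that acts on at most $\eta n$ qubits,*

$$\|E\Psi_0\|^2\le10\cdot2^{-n}\,\mathrm{Tr}E,\qquad\|E\Psi_1\|^2\le25\sum_\omega c_\omega^2\|Ev_\omega\|^2 .$$

*Proof.* If vectors $\zeta_\iota$ have Gram matrix $\Gamma$, then for any vectors $\xi_\iota$,

$$\Big\|\sum_\iota\xi_\iota\otimes\zeta_\iota\Big\|^2\le\|\Gamma\|\sum_\iota\|\xi_\iota\|^2 .$$

This follows by expanding the $\xi_\iota$ in an orthonormal basis. We apply it with the control qubit and the support of $E$ as the first tensor factor.

For the expansion (C1), $\Gamma$ is the tensor product of one Gram matrix for each block, indexed by $(g,t)$ and by $(g',s)$. Lemma C.1 gives $\|\Gamma\|\le25$, which proves the second bound.

For $A$, the same argument gives $\|E\Psi_0\|^2\le5\,\mathbb E_s\|E(|0\rangle\otimes R(s)a)\|^2$. By (iv), the mixture of the states $R(s)a$ is maximally mixed on any $\eta n$ qubits. Bounding $|0\rangle\langle0|$ by $I$ on the control qubit gives the first bound. ∎

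### 4. A statistic that detects the branch

Refining a POVM only gives the learner more information, so we take all POVM elements to have rank one. An outcome on qubit $i$ is then proportional to $I+\beta\cdot\boldsymbol\sigma_i$ for a unit vector $\beta$. For the outcome obtained in step $j$, put $O_j=C^\dagger(\beta\cdot\boldsymbol\sigma_i)C$. The operators $O_1,\dots,O_K$ commute, square to the identity, and are supported on their light cones.

Fix one shot. Its *transcript* $\tau$ lists the input, the circuit $C$, and the $K$ choices and outcomes. Let

$$E_\tau=\prod_{j=1}^K\frac{I+O_j}2 .$$

This projector acts on at most $Kw\le\eta n$ qubits and has trace $2^{n-K}$. If the target's output is replaced by a state $\rho$, which may depend on the input, then $\tau$ has probability $\pi(\tau)\mathrm{Tr}(E_\tau\rho)$. The weight $\pi(\tau)$ accounts for the learner's choices and the normalization of the POVM elements. Neither $\pi(\tau)$ nor the learner's internal state given $\tau$ depends on $\rho$. Maximally mixed outputs give the distribution $q(\tau)=\pi(\tau)2^{-K}$.

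Call a step *selected* if its light cone is disjoint from those of all earlier selected steps. A cone meets at most $w^2$ cones, so at least $F$ steps are selected. We keep the first $F$. Whether a step is kept is determined before its outcome is seen.

Let $a_1,\dots,a_{2m}$ be the input states of the block qubits, and put $a_0=|1\rangle$. The *random ensemble* consists of product states $v=\bigotimes_{i=0}^{2m}\sigma_iJ^{e_i}a_i$, with all sixteen choices of $(\sigma_i,e_i)$ equally likely and independent across qubits. Let $r_i$ be the Bloch vector of qubit $i$. The random Pauli and the cyclic shifts give

$$\mathbb E\,r_{i\alpha}=0,\qquad\mathbb E\,r_{i\alpha}r_{i\alpha'}=\mu_{i\alpha}\delta_{\alpha\alpha'},\qquad\mu_{i\alpha}\ge\tfrac14 .$$

The numbers $\mu_{i\alpha}$ depend only on $a_i$. For any product state $v$, define a snapshot in the manner of classical shadows [3], and a statistic:

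$$\hat v=\bigotimes_i\frac12\Big(I+\sum_{\alpha=1}^3\frac{r_{i\alpha}}{\mu_{i\alpha}}\sigma_\alpha\Big),\qquad Z(\tau,v)=\sum_{j\text{ kept}}\mathrm{Tr}(O_j\hat v).$$

Since $w=O(\log n)$, the statistic is computable in polynomial time. The squared Pauli coefficients of $O_j$ sum to one, so the Cauchy–Schwarz inequality gives

$$\mathrm{Tr}(O_j\hat v)^2\le(1+16)^w=b.\tag{C2}$$

In the random ensemble, all operators $E$ and $O$ satisfy

$$\mathbb E_v\big[\langle v|E|v\rangle\,\mathrm{Tr}(O\hat v)\big]=2^{-n}\mathrm{Tr}(EO).\tag{C3}$$

For Pauli strings this follows qubit by qubit from the moments above, and the general case follows by linearity.

**Lemma C.4.** *(a) If $v$ is a product state determined by the input, then $\Pr_{\tau\sim q}[Z(\tau,v)>F/4]\le e^{-F/(32b)}$.*

*(b) If the target's output is replaced by a state $v$ from the random ensemble, then $\Pr[Z(\tau,v)\le F/2]\le e^{-F/(16b)}$.*

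*Proof.* (a) Under $q$, each measured qubit is maximally mixed given the past. The vector $\beta$ therefore has conditional mean zero, and so does $\mathrm{Tr}(O_j\hat v)$. Thus $Z$ is a sum of $F$ martingale differences bounded by $\sqrt b$, and Azuma's inequality applies.

(b) Let $\delta=1/(4b)$ and $Y=\prod_{j\text{ kept}}(1-\delta\,\mathrm{Tr}(O_j\hat v))$. The kept operators have disjoint supports, and $\hat v$ is a product of unit-trace operators. Hence $Y=\mathrm{Tr}\big[\hat v\prod_{j\text{ kept}}(I-\delta O_j)\big]$. Using (C3) and $E_\tau O_j=E_\tau$,

$$\mathbb E\,Y=\sum_\tau\pi(\tau)\,2^{-n}\,\mathrm{Tr}\Big[E_\tau\prod_{j\text{ kept}}(I-\delta O_j)\Big]=(1-\delta)^F .$$

For $|y|\le\frac12$ we have $1-y\ge e^{-y-y^2}$. Together with (C2), this gives $Y\ge e^{-\delta Z-\delta^2bF}>0$. On the event $Z\le F/2$ we thus have $Y\ge e^{-3\delta F/4}$. Markov's inequality bounds the probability of that event by $e^{-\delta F/4}$. ∎

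### 5. Proof of Theorem C.1

The *dephased target* measures the control qubit in the computational basis and applies $A$ or $B$ accordingly. It is efficient and does not depend on $\theta$. We replace $V(\theta)$ by the dephased target one shot at a time, starting with the first. Fix a shot, and suppose that all earlier shots have already been replaced.

Define the probability distributions

$$p_0(\tau)=\pi(\tau)\|E_\tau\Psi_0\|^2,\qquad p_1(\tau)=\pi(\tau)\|E_\tau\Psi_1\|^2 .$$

**Reduction to the overlap of the branches.** On input $(\alpha_0|0\rangle+\alpha_1|1\rangle)\otimes a$, the real output is $\alpha_0\Psi_0+e^{i\theta}\alpha_1\Psi_1$. Its density matrix differs from the dephased output only by the two cross terms, whose coefficients have modulus at most $\frac12$. In the part of the final state labelled by $\tau$, the operator $|\Psi_0\rangle\langle\Psi_1|$ contributes trace norm at most $\pi(\tau)\|E_\tau\Psi_0\|\|E_\tau\Psi_1\|$.

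The replacement therefore changes the joint state of the transcript, the learner and the unmeasured qubits by at most $\frac12\sum_\tau\sqrt{p_0(\tau)p_1(\tau)}$ in trace distance. Later operations cannot increase this distance. For any set $\mathcal E$ of transcripts, the Cauchy–Schwarz inequality gives

$$\sum_\tau\sqrt{p_0(\tau)p_1(\tau)}\le\sqrt{p_0(\mathcal E)}+\sqrt{p_1(\mathcal E^c)} .\tag{C4}$$

We choose

$$\mathcal E=\{\tau:\ Z(\tau,v_\omega)>F/4\text{ for some }\omega\}.$$

Membership in $\mathcal E$ need not be efficiently decidable.

**The branch $A$.** Lemma C.3 gives $p_0\le10q$. By Lemma C.4(a), a union bound over $\omega$, and $F\ge200bk$,

$$p_0(\mathcal E)\le10\cdot2^{4k}e^{-F/(32b)}\le10e^{-3k}.\tag{C5}$$

**The branch $B$.** Let $\epsilon_\omega$ be the probability that $Z(\tau,v_\omega)\le F/4$ when the target's output is replaced by $v_\omega$. Lemma C.3, the Cauchy–Schwarz inequality and Lemma C.2(ii) give

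$$p_1(\mathcal E^c)\le25\sum_\omega c_\omega^2\epsilon_\omega\le25n\Big(\sum_\omega\nu_\omega\epsilon_\omega\Big)^{1/2}.\tag{C6}$$

We bound the last sum using the security of $G$. Consider the following distinguisher, which receives two strings $g,g'\in\{0,1\}^{5m}$.

1. It runs the learner up to the fixed shot, simulating the dephased target.
2. It draws uniform $s,t$ and answers the fixed shot with the state $v=|1\rangle\otimes\big(P(t)W(g)\otimes W(g')P(s)\big)a$.
3. It computes $Z(\tau,v)$ to within $F/8$ and accepts if the result is at most $3F/8$.

The distinguisher has size $\mathrm{poly}(n,L)$ and does not use the seeds.

If $g$ and $g'$ are independent outputs of $G$, then $\omega$ has law $\nu_\omega$. The acceptance probability is then at least $\sum_\omega\nu_\omega\epsilon_\omega$.

If $g$ and $g'$ are uniform, then by Lemma C.2(i) all the local gates of $W(g)$ and $W(g')$ are independent and uniform. Multiplying them by fixed Paulis on either side does not change their law up to phases. So $v$ is drawn from the random ensemble, conditioned on the gate on the control qubit being $(\sigma_0,e_0)=(I,0)$. This event has probability $1/16$. By Lemma C.4(b), the acceptance probability is at most $16e^{-F/(16b)}\le16e^{-12k}$.

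Replacing the two strings one at a time yields

$$\sum_\omega\nu_\omega\epsilon_\omega\le16e^{-12k}+2\epsilon_G\big(\mathrm{poly}(n,L)\big).\tag{C7}$$

**Conclusion.** By (C4)–(C7), each replacement changes the learner's final state by $O(\sqrt n)\big(\epsilon_G(\mathrm{poly}(n,L))^{1/4}+2^{-k}\big)$. After at most $L$ replacements the experiment does not depend on $\theta$. The triangle inequality completes the proof. ∎
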